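\documentclass[paper=a4,DIV=13,captions=tableabove]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\lh}{\abs{\ln h}}
\newcommand{\Qad}{Q_{\mathrm{ad}}}
\newcommand{\Qsad}{Q_{\sigma,\mathrm{ad}}}
\newcommand{\Pab}{P_{[a,b]}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Finite Element Error Estimates of Order $h^2\lh+k$ for Box-Constrained Control of the
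Three-Dimensional Heat Equation with Tracking at Space-Time Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\minisec{Abstract}
We study distributed optimal control of the heat equation on a convex polytope. The control has
finite bounds, and the cost functional evaluates the state at finitely many space-time points away
from the lateral boundary. The adjoint state is then a combination of heat kernels and in general
not square integrable. We use linear finite elements on quasi-uniform meshes of size $h$ and the
dG(0) method on any time grid of maximal step $k$ that contains the observation times. In three
space dimensions, we prove the order $h^2\lh+k$ for the $L^2$ error of the variationally discretized
control and the order $h+k$ for cellwise constant controls. In two dimensions, these orders hold up
to further logarithmic factors. If a Slater condition holds and zero lies strictly between the
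control bounds, the results extend to state constraints at the observation points. The main tool is
an interior error estimate for the discrete heat kernel relative to the exact Gaussian.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The subject of this article is the discretization of a parabolic optimal control problem whose data
are finitely many measurements, each taken at one place and one time:
\begin{subequations}\label{eq:P}
\begin{equation}\label{eq:cost}
  \text{Minimize }\;\frac12\sum_{i\in I}\bigl(u(t_i,x_i)-\xi_i\bigr)^2
  +\frac\alpha2\norm{q}_{L^2(\Om_T)}^2
\end{equation}
subject to
\begin{equation}\label{eq:state}
  \partial_tu-\Delta u=q\ \text{ in }\Om_T,\qquad u=0\ \text{ on }(0,T)\times\partial\Om,\qquad
  u(0)=0,
\end{equation}
and
\begin{equation}
  a\le q\le b\quad\text{a.e.\ in }\Om_T.
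\end{equation}
\end{subequations}
The domain $\Om\subset\R^d$, $d\in\{2,3\}$, is a bounded convex polytope and
$\Om_T=(0,T)\times\Om$. We assume $\alpha>0$ and $-\infty<a<b<\infty$. The points
$(t_i,x_i)\in(0,T]\times\Om$, $i\in I=\{1,\dots,N\}$, are pairwise distinct, and $\xi_i\in\R$.

Our starting point is the analysis of elliptic pointwise tracking by Behringer, Meidner, and
Vexler~\cite{BMV}; see~\cite{BDE} for earlier work. They observed that the control bounds are active
near the singularities of the adjoint state, and that second order convergence follows if the
discrete control is active there as well. They verified this for $d=2$, using the growth of the
discrete Green's function from~\cite{LP}. For $d=3$, they obtained the order $h\lh$. The same gap
between the dimensions appears in the recent results of~\cite{OQS} on a bilinear problem;
see~\cite{Miller} for the discrete Green's function in three dimensions. For the heat equation,
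Liang, Gong, and Xie~\cite{LGX} treat observations that are pointwise \emph{either} in space
\emph{or} in time. They prove the order $h+k^{1/2}$ up to a logarithm.

Problem~\eqref{eq:P} is more singular than these problems. Its adjoint state is in general not in
$L^2(\Om_T)$, so the control bounds are needed even to define the cost functional. Moreover, the
Galerkin method for the heat equation has no maximum principle~\cite{TW}. We are not aware of earlier
error estimates for~\eqref{eq:P}. We show that in three dimensions the singularities cost no power
of $h$ or $k$, see Table~\ref{tab}. Throughout, we write
\[
  \eps=h^2\lh+k.
\]

\begin{table}[htb]
\centering
\caption{Orders of convergence for the $L^2$ error of the control}\label{tab}
\begin{tabular}{llcc}
\toprule
Problem and observation && variational & cellwise constant\\
\midrule
elliptic, points in space~\cite{BMV} & $d=2$ & $h^2\lh^2$ & $h\lh$\\
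 & $d=3$ & $h\lh$ & $h\lh$\\
parabolic, points in space or in time~\cite{LGX} && $h+k^{1/2}$ up to a log &\\
\midrule
parabolic, space-time points (this article) & $d=2$ & $\eps\abs{\ln\eps}^6$
 & $h+\eps\abs{\ln\eps}^6$\\
 & $d=3$ & $h^2\lh+k$ & $h+k$\\
\bottomrule
\end{tabular}
\end{table}

The state equation is discretized by linear finite elements on quasi-uniform meshes and by the dG(0)
method on a time grid containing the $t_i$. For sufficiently small $h$ and $k$, and with constants
that depend on the data, we obtain the following results.
\begin{itemize}
\item\emph{Variational discretization:} For the approach of~\cite{Hinze} and $d=3$, the control and
  the observed values converge with order $h^2\lh+k$, see Theorem~\ref{thm:main}. We need no angle
  condition, no relation between $h$ and $k$, no bound on ratios of time steps, and no assumption on
  the active set.
\item\emph{Cellwise constant discretization:} For $d=3$, the same theorem gives the order $h+k$.
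\item\emph{State constraints:} The tracking term may be replaced by any lower semicontinuous convex
  function of the values $u(t_i,x_i)$, provided that $a<0<b$ and a Slater condition holds, see
  Theorem~\ref{thm:state}. This includes equality and inequality constraints on these values.
  Elliptic problems with finitely many state constraints are studied in~\cite{LMV}.
\end{itemize}
For $d=3$, these orders are optimal except possibly for the factor $\lh$. For $d=2$, the error is in
general not $\mathcal O(k)$, however small $h$ is, see Proposition~\ref{prop:lower}. Thus three
dimensions are the better case here. We do not claim that the exponent $6$ in Table~\ref{tab} is
optimal. We also do not address post-processing or the elliptic question for $d=3$ raised
in~\cite{BMV}.

The main difficulty is the following. Let $\Gamma(t,x)=(4\pi t)^{-d/2}e^{-\abs x^2/(4t)}$. At a short
time $s$ before a measurement, the control leaves its bound where $\Gamma(s,x-x_i)$ is of size one,
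that is, where $\abs{x-x_i}^2\approx2ds\abs{\ln s}$. This is far out in the tail of the Gaussian.
Maximum norm estimates such as those in~\cite{STW,LV} control absolute errors. Even a bound with the
decay $e^{-c\abs{x-x_i}^2/s}$ loses a power of $s$ in this region if $c<\frac14$. For the continuous
and discrete heat kernels $G$ and $G_\kk$, we prove
\begin{equation}\label{eq:intro}
  \abs{G_\kk(x,y)-G(t,x,y)}\le C\theta e^{C\theta}\,\Gamma(t,x-y),\qquad
  \theta=\frac\eps t\Bigl(1+\frac{\abs{x-y}^2}t\Bigr)^2,
\end{equation}
for $x,y$ in an interior subdomain and $C\eps(1+\abs{x-y}^2/t)\le t\le T$, see
Theorem~\ref{thm:gauss}. This is a counterpart, for unstructured meshes and kernels of changing sign,
of Cram\'er's moderate deviation estimates for random walks~\cite{Petrov}. The proof uses the
exponential weights of Davies~\cite{Davies}. We estimate the weighted error with unspecified
constants on a short time interval and then iterate. The exact Gaussian constant is inherited from
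the continuous semigroup.

Sections~\ref{sec:cont} and~\ref{sec:disc} introduce the continuous and discrete problems.
Section~\ref{sec:aux} contains the short time estimates, and Section~\ref{sec:kernel} the proof
of~\eqref{eq:intro} and its consequences for the adjoint states. The control error is estimated in
Sections~\ref{sec:error} and~\ref{sec:state}. Lower bounds follow in Section~\ref{sec:lower}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Continuous Problem}\label{sec:cont}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We write $(\cdot,\cdot)$ for the inner product of $L^2(\Om)$ and
$\langle f,g\rangle=\int_{\Om_T}fg$. Let $A$ be the negative Dirichlet Laplacian, $E(t)=e^{-tA}$,
and $G(t,x,y)$ the kernel of $E(t)$. We extend $G$ and $\Gamma$ by zero to $t\le0$. For
$y\in\Om_0\Subset\Om$, the maximum principle gives
\begin{equation}\label{eq:G}
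  0\le G(t,x,y)\le\Gamma(t,x-y)\le G(t,x,y)+C.
\end{equation}
The difference $\Gamma-G$ solves the heat equation in $\R\times\Om$. Hence, its derivatives with
respect to $(t,x)$ are bounded for $x,y\in\Om_0$. We set
\[
  \Qad=\{q\in L^\infty(\Om_T)\mid a\le q\le b\},\qquad z_i(t,x)=G(t_i-t,x,x_i).
\]
By~\eqref{eq:G}, we have $z_i\in L^1(\Om_T)\setminus L^2(\Om_T)$. For $q\in\Qad$, the solution
of~\eqref{eq:state} is continuous, and Duhamel's formula gives $u(t_i,x_i)=\langle z_i,q\rangle$.
With $\Pab(v)=\min(b,\max(a,v))$, we define
\[
  q(\lambda)=\Pab\Bigl(-\frac1\alpha\sum_{i\in I}\lambda_iz_i\Bigr),\qquad\lambda\in\R^N.
\]

\begin{prop}\label{prop:cont}
  Problem~\eqref{eq:P} has exactly one solution $\bar q\in\Qad$. It satisfies
  $\bar q=q(\bar\lambda)$ with $\bar\lambda_i=\langle z_i,\bar q\rangle-\xi_i$.
\end{prop}
\begin{proof}
  The set $\Qad$ is weak-$*$ compact. Since $z_i\in L^1(\Om_T)$, the cost is weak-$*$ lower
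  semicontinuous. It is also strictly convex. Differentiation along segments gives
  $\langle\alpha\bar q+\sum_i\bar\lambda_iz_i,q-\bar q\rangle\ge0$ for all $q\in\Qad$, which is
  equivalent to the stated formula.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discrete Problem}\label{sec:disc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\{\mathcal T_h\}$ be a shape regular, quasi-uniform family of conforming simplicial meshes of
$\Om$ with $h\le1/e$, so that $h^2\le\eps$. Let $V_h\subset H^1_0(\Om)$ be the space of linear finite
elements. We denote by $i_h$ the nodal interpolation, by $P_h$ the $L^2$ projection onto $V_h$, and
by $\pi_h$ the cellwise mean. The operator $A_h\colon V_h\to V_h$ is given by
$(A_hv_h,\phi_h)=(\nabla v_h,\nabla\phi_h)$ for all $\phi_h\in V_h$.

The time grid $0=T_0<\dots<T_M=T$ is assumed to contain every $t_i$. We set $k_m=T_m-T_{m-1}$,
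$k=\max_mk_m$, and $\sigma=(k,h)$. The dG(0) method determines $u_m\in V_h$ from $u_0=0$ and
\begin{equation}\label{eq:dG}
  (1+k_mA_h)u_m=u_{m-1}+P_h\int_{T_{m-1}}^{T_m}q\,dt.
\end{equation}
In the discrete problem, $u(t_i,x_i)$ is replaced by $u_n(x_i)$, where $T_n=t_i$, and the cost is
minimized over a set $\Qsad$. We treat two choices simultaneously.
\begin{itemize}
\item For the variational discretization, $\Qsad=\Qad$. We set $\Pi=\mathrm{id}$ and $h_c=0$.
\item For the cellwise constant discretization, $\Qsad$ consists of those $q\in\Qad$ that are
  constant on each $(T_{m-1},T_m)\times K$, $K\in\mathcal T_h$. We set $\Pi=\pi_h$ and $h_c=h$.
\end{itemize}

For any finite sequence $\kk=(k_j)$ of numbers in $(0,k]$, let
\[
  \abs\kk=\sum_jk_j,\qquad E_\kk=\prod_j(1+k_jA_h)^{-1}P_h,
\]
and let $G_\kk(x,y)$ be the symmetric kernel of $E_\kk$. For $T_n=t_i$, we define
\[
  z_{\sigma,i}(t,\cdot)=\Pi G_{(k_m,\dots,k_n)}(\cdot,x_i)\quad\text{for }t\in(T_{m-1},T_m),\ m\le n,
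\]
and $z_{\sigma,i}=0$ for $t>t_i$. The sequence $\kk$ used at time $t$ satisfies
$t_i-t\le\abs\kk\le t_i-t+k$. By~\eqref{eq:dG}, we have $u_n(x_i)=\langle z_{\sigma,i},q\rangle$ for
all $q\in\Qsad$. Let
\[
  q_\sigma(\lambda)=\Pab\Bigl(-\frac1\alpha\sum_{i\in I}\lambda_iz_{\sigma,i}\Bigr)\in\Qsad.
\]
The proof of Proposition~\ref{prop:cont} also gives its discrete version.

\begin{prop}\label{prop:disc}
  The discrete problem has exactly one solution $\bar q_\sigma\in\Qsad$. It satisfies
  $\bar q_\sigma=q_\sigma(\bar\lambda_\sigma)$ with
  $\bar\lambda_{\sigma,i}=\langle z_{\sigma,i},\bar q_\sigma\rangle-\xi_i$.
\end{prop}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Weighted Error Analysis for the Homogeneous Heat Equation}\label{sec:aux}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We fix $\Om_0\Subset\Om$ and consider $y\in\Om_0$. Up to and including Theorem~\ref{thm:gauss},
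constants depend only on $\Om$, $\Om_0$, $T$, and the regularity constants of the meshes. For
$\beta\in\R^d$, we set
\[
  \kappa=\abs\beta,\qquad\omega(x)=e^{\beta\cdot(x-y)},\qquad
  \norm v_\beta=\norm{\omega v}_{L^2(\Om)}.
\]
For a linear operator $M$, we denote the induced operator norm by $\norm M_\beta$ and put
$[M]_\beta=\sup_{f\ne0}\abs{(Mf)(y)}/\norm f_\beta$. If $(Mf)(y)=(g,f)$, then
$[M]_\beta=\norm g_{-\beta}$. The identity
$e^{\beta\cdot x}\Gamma(t,x)=e^{\kappa^2t}\Gamma(t,x-2t\beta)$, \eqref{eq:G}, and Young's inequality
give
\begin{equation}\label{eq:davies}
  \norm{E(t)}_\beta\le e^{\kappa^2t},\qquad[E(t)]_\beta\le Ct^{-d/4}e^{\kappa^2t}.
\end{equation}
It will be essential that the first bound has no constant in front.

We begin with a weighted form of the resolvent estimate of Fujita and Mizutani~\cite{FM}. Its proof
uses superapproximation as in~\cite{NS}.

\begin{lemma}\label{lem:res}
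  There is $c_0\in(0,1]$ such that for $h\kappa\le c_0$ and all $\zeta\in\mathbb C\setminus\{0\}$
  with $\abs{\arg\zeta}\le3\pi/4$ and $\abs\zeta\ge36\kappa^2$,
  \begin{gather*}
    \norm{(\zeta+A)^{-1}}_\beta+\norm{(\zeta+A_h)^{-1}P_h}_\beta\le C\abs\zeta^{-1},\\
    \norm{(\zeta+A)^{-1}-(\zeta+A_h)^{-1}P_h}_\beta\le Ch^2.
  \end{gather*}
\end{lemma}
\begin{proof}
  For complex valued functions, let $B(v,\phi)=(\nabla v,\nabla\phi)+\zeta(v,\phi)$ and
  $\en v_\beta^2=\norm{\nabla v}_\beta^2+\abs\zeta\norm v_\beta^2$. Then
  $\abs{B(v,\phi)}\le\en v_\beta\en\phi_{-\beta}$ and $\en{\omega^2v}_{-\beta}\le C\en v_\beta$. Since
  $\abs{X+\zeta Y}\ge\frac13(X+\abs\zeta Y)$ for $X,Y\ge0$, we have
  \begin{equation}\label{eq:coer}
    \abs{B(v,\omega^2v)}\ge\tfrac13\en v_\beta^2-2\kappa\norm{\nabla v}_\beta\norm v_\beta
    \ge\tfrac16\en v_\beta^2.
  \end{equation}
  On each cell, $\omega$ varies by a bounded factor, and every $\chi\in V_h$ satisfies
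  $\abs{\nabla^2(\omega^2\chi)}\le C\kappa\omega^2(\kappa\abs\chi+\abs{\nabla\chi})$. The
  interpolation estimate, combined with an inverse estimate for the $L^2$ part, gives
  \[
    \en{\omega^2\chi-i_h(\omega^2\chi)}_{-\beta}\le Ch\kappa\en\chi_\beta.
  \]
  For small $c_0$, the test function $i_h(\omega^2\chi)$ therefore yields
  \begin{equation}\label{eq:infsup}
    \en\chi_\beta\le C\sup_{0\ne\phi_h\in V_h}\frac{\abs{B(\chi,\phi_h)}}{\en{\phi_h}_{-\beta}}
    \qquad\forall\chi\in V_h.
  \end{equation}

  Let $v=(\zeta+A)^{-1}f$ and $v_h=(\zeta+A_h)^{-1}P_hf$. By~\eqref{eq:coer} and~\eqref{eq:infsup},
  $\en v_\beta+\en{v_h}_\beta\le C\abs\zeta^{-1/2}\norm f_\beta$. This proves the first assertion, and
  also the second one if $h^2\abs\zeta\ge1$.

  Now let $h^2\abs\zeta\le1$. The $L^2$ norm of
  $\Delta(\omega v)=\omega(\zeta v-f+2\beta\cdot\nabla v+\kappa^2v)$ is at most $C\norm f_\beta$. By
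  $H^2$ regularity on convex domains~\cite{Grisvard} and the product rule,
  $\norm{\nabla^2v}_\beta\le C\norm f_\beta$. For $e=v-v_h$, Galerkin orthogonality
  and~\eqref{eq:infsup} give
  \[
    \en e_\beta\le C\en{v-i_hv}_\beta\le Ch\norm f_\beta.
  \]
  The same interpolation bound with $-\beta$ applies to $\psi=(\bar\zeta+A)^{-1}(\omega^2e)$. Hence,
  \[
    \norm e_\beta^2=B(e,\psi-i_h\psi)\le Ch^2\norm f_\beta\norm{\omega^2e}_{-\beta}
    =Ch^2\norm f_\beta\norm e_\beta.\qedhere
  \]
\end{proof}

Point values are handled by the interior estimate of Schatz and Wahlbin
\cite[Theorem~5.1 and Corollary~5.1]{SW}, which we state after scaling to a ball
$B_\rho=B_\rho(y)$.

\begin{prop}\label{prop:SW}
  There are constants $C$ and $C'\ge3$ with the following property. Let $B_{2\rho}\subset\Om$ and
  $\rho\ge C'h$. Let $v\in H^1(B_{2\rho})\cap C(\bar B_{2\rho})$ and $v_h\in V_h$ satisfy
  $(\nabla(v-v_h),\nabla\phi_h)=0$ for all $\phi_h\in V_h$ supported in $B_{2\rho}$. Then, for all
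  $\chi\in V_h$,
  \[
    \abs{(v-v_h)(y)}\le C\ln\frac\rho h\,\norm{v-\chi}_{L^\infty(B_\rho)}
    +C\rho^{-d/2}\norm{v-v_h}_{L^2(B_\rho)}.
  \]
\end{prop}

In the next two lemmas, $\tau\in(0,T]$ is a time scale with $\kappa^2\tau\le1$. We write
\[
  E_h(s)=e^{-sA_h}P_h,\qquad\norm M_*=\norm M_\beta+\tau^{d/4}[M]_\beta,\qquad
  F_l(s)=\Bigl(1+\frac\tau s\Bigr)^le^{Ls/\tau},\quad L=51.
\]

\begin{lemma}\label{lem:semi}
  Let $h\kappa\le c_0$. Then, for all $s>0$ and $j=0,1,2$,
  \begin{gather*}
    \norm{\partial_s^jE(s)}_*\le C\tau^{-j}F_3(s),\qquad\norm{E_h(s)}_*\le CF_{d/4}(s),\\
    \norm{E(s)-E_h(s)}_*\le Ch^2\lh\,\tau^{-1}F_3(s).
  \end{gather*}
\end{lemma}
\begin{proof}
  Let $u=E(s)f$, $u_h=E_h(s)f$, $e=u-u_h$, $\nu=\tau^{-1}+s^{-1}$, and
  $\mathcal N=e^{Ls/\tau}\norm f_\beta$. We represent $u$ by
  $\frac1{2\pi\mathrm i}\int e^{\zeta s}(\zeta+A)^{-1}f\,d\zeta$, and $u_h$ likewise, along the rays
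  $\zeta=L/\tau+1/s+re^{\pm3\pi\mathrm i/4}$, $r\ge0$. There,
  $\abs\zeta\ge(L/\tau+1/s)/\sqrt2\ge36\kappa^2$. Lemma~\ref{lem:res} gives
  \begin{equation}\label{eq:L2}
    \norm{\partial_s^ju}_\beta\le C\nu^j\mathcal N\ \ (j\le4),\qquad
    \norm{u_h}_\beta\le C\mathcal N,\qquad
    \norm{\partial_s^je}_\beta\le Ch^2\nu^{j+1}\mathcal N\ \ (j\le1).
  \end{equation}

  Put $\rho=c\nu^{-1/2}\le c\sqrt\tau$, where $c>0$ is fixed so small that $B_{3\rho}\subset\Om$. On
  $B_{3\rho}$, the weight is comparable to one. Since $\Delta^ju=\partial_s^ju$, interior elliptic
  regularity and $H^4\hookrightarrow C^2$ give, after scaling,
  \begin{equation}\label{eq:reg}
    \norm{\nabla^l\partial_s^ju}_{L^\infty(B_{2\rho})}\le C\rho^{-l-2j-d/2}\mathcal N,\qquad l,j\le2.
  \end{equation}
  If $\rho<C'h$, an inverse estimate on a cell containing $y$ shows
  $\abs{u_h(y)}\le Ch^{-d/2}\mathcal N$. Thus,
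  \[
    \abs{u_h(y)}+\abs{e(y)}\le C\rho^{-d/2}\mathcal N\le Ch^2\rho^{-2-d/2}\mathcal N.
  \]
  If $\rho\ge C'h$, let $w\in H^1_0(B_{2\rho})$ solve $-\Delta w=-\partial_se$. By scaling
  and~\eqref{eq:L2},
  \[
    \rho^{d/2-2}\norm w_{L^\infty(B_{2\rho})}+\norm{\nabla^2w}_{L^2(B_{2\rho})}
    \le C\norm{\partial_se}_{L^2(B_{2\rho})}\le Ch^2\rho^{-4}\mathcal N.
  \]
  Because $(\nabla e,\nabla\phi_h)=-(\partial_se,\phi_h)$, Proposition~\ref{prop:SW} applies to
  $v=u-w$ and $v_h=u_h$. We choose $\chi=i_hv$ on the cells meeting $B_\rho$. We have
  $\norm{w-i_hw}_{L^\infty(B_\rho)}\le Ch^{2-d/2}\norm{\nabla^2w}_{L^2(B_{2\rho})}$ and
  $h^{2-d/2}\ln(\rho/h)\le C\rho^{2-d/2}$. With~\eqref{eq:L2} and~\eqref{eq:reg}, this gives
  \[
    \abs{e(y)}\le C\ln\frac\rho h\,\frac{h^2}{\rho^2}\,\rho^{-d/2}\mathcal N.
  \]
  In both cases, $\abs{u_h(y)}\le C\nu^{d/4}\mathcal N$ and
  $\abs{e(y)}\le Ch^2\lh\nu^{1+d/4}\mathcal N$. Since $\tau\nu=1+\tau/s$, these bounds,
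  \eqref{eq:L2}, and~\eqref{eq:reg} prove the lemma.
\end{proof}

To discretize in time, we write the implicit Euler operator as the semigroup at a random time. This
is a classical device, cf.~\cite{Chung}.

\begin{lemma}\label{lem:block}
  There is $C_0\ge1$ such that the following holds if $C_0\eps\le\tau\le T$ and $\kappa^2\tau\le1$.
  \begin{enumerate}[(i)]
  \item If $\tau\le\abs\kk\le\tau+k$, then $\norm{E_\kk-E(\tau)}_*\le C\eps/\tau$.
  \item If $0<\abs\kk\le2\tau$, then $[E_\kk]_\beta\le C\abs\kk^{-d/4}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We take $C_0=\max(16L,c_0^{-2})$, so that $h\kappa\le c_0$. Let $S=\sum_jk_jY_j$, where the $Y_j$
  are independent and exponentially distributed with mean one. Then
  $\EE e^{-rS}=\prod_j(1+rk_j)^{-1}$ for $r>-1/k$. Consequently, $E_\kk=\EE E_h(S)$ and
  $\EE e^{8LS/\tau}\le e^{32L}$. If all $k_j\le\abs\kk/m$, the concavity of the logarithm gives
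  $\EE e^{-rS}\le(1+r\abs\kk/m)^{-m}$ for $r\ge0$. Integrating against $r^{l-1}\,dr$, we get
  \begin{equation}\label{eq:neg}
    \EE S^{-l}\le C\abs\kk^{-l}\qquad\text{for }0<l<m.
  \end{equation}
  The value $m=1$ is always admissible, and $2d/7<1$. H\"older's inequality with the exponents $8/7$
  and $8$ thus gives $\EE F_{d/4}(S)\le C(\tau/\abs\kk)^{d/4}$. By Lemma~\ref{lem:semi}, this
  proves~(ii).

  In case~(i), we may take $m=13$ and $l=12$ in~\eqref{eq:neg}, which gives $\EE F_3(S)^2\le C$.
  Hence, $\norm{\EE(E_h(S)-E(S))}_*\le Ch^2\lh/\tau$. Further, $\abs{\EE S-\tau}\le k$ and
  $\EE(S-\EE S)^4\le9(\sum_jk_j^2)^2$, so that $\EE(S-\tau)^4\le C(k\tau)^2$. The function $F_3$ is
  convex. Taylor's formula and the Cauchy--Schwarz inequality therefore yield
  \[
    \norm{\EE E(S)-E(\tau)}_*\le C\frac k\tau
    +\frac C{\tau^2}\EE\bigl[(S-\tau)^2\bigl(F_3(S)+F_3(\tau)\bigr)\bigr]\le C\frac k\tau.\qedhere
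  \]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimates for the Discrete Heat Kernel}\label{sec:kernel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now remove the restriction $\kappa^2\tau\le1$. From here on, we use the notation
\[
  t_*=24C_0\eps,\qquad\theta_\beta(t)=\frac\eps t(1+\kappa^2t)^2.
\]

\begin{theorem}\label{thm:weighted}
  Let $y\in\Om_0$, $t_*/3\le t\le T$, $t\le\abs\kk\le t+k$, and $\kappa^2t_*\le1$. Then
  \[
    \norm{G_\kk(\cdot,y)-G(t,\cdot,y)}_\beta
    \le C\theta_\beta(t)e^{C\theta_\beta(t)}\,t^{-d/4}e^{\kappa^2t}.
  \]
\end{theorem}
\begin{proof}
  After replacing $\beta$ by $-\beta$, we have to estimate $[E_\kk-E(t)]_\beta$. If $\kappa^2t\le1$,
  the assertion follows from Lemma~\ref{lem:block}(i) with $\tau=t$.

  Let $\kappa^2t>1$. Since $k\kappa^2\le\frac1{24}$, we can cut $\kk$ into consecutive blocks
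  $\kk_1,\dots,\kk_n$ with $\frac14\le\kappa^2\abs{\kk_j}\le1$. Put $\tau_j=\abs{\kk_j}$ for $j\ge2$
  and $\tau_1=t-\sum_{j\ge2}\tau_j$. Then
  \[
    \tau_j\le\abs{\kk_j}\le\tau_j+k,\qquad\tfrac18\le\kappa^2\tau_j\le1,\qquad
    \tau_j\ge C_0\eps,\qquad n\le8\kappa^2t.
  \]
  For $M_j=E_{\kk_j}-E(\tau_j)$, Lemma~\ref{lem:block}(i) and~\eqref{eq:davies} give
  \[
    \norm{M_j}_\beta\le C\eps\kappa^2,\qquad[M_1]_\beta\le C\eps\kappa^{2+d/2},\qquad
    \norm{E_{\kk_j}}_\beta\le(1+C\eps\kappa^2)e^{\kappa^2\tau_j}.
  \]
  We insert these bounds into
  \[
    E_\kk-E(t)=\sum_{j=1}^nE(\tau_1+\dots+\tau_{j-1})\,M_j\,E_{\kk_{j+1}}\cdots E_{\kk_n}.
  \]
  For $j\ge2$, the evaluation at $y$ acts on the continuous semigroup, and we use the second bound
  in~\eqref{eq:davies}. Since $d/4<1$, we obtain
  \[
    [E_\kk-E(t)]_\beta\le C\eps\kappa^{2+d/2}(1+C\eps\kappa^2)^ne^{\kappa^2t}\sum_{j=1}^nj^{-d/4}
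    \le C\eps\kappa^4t\,e^{C\eps\kappa^4t}\,t^{-d/4}e^{\kappa^2t}.
  \]
  Finally, $\eps\kappa^4t\le\theta_\beta(t)$.
\end{proof}

\begin{theorem}\label{thm:gauss}
  Let $x,y\in\Om_0$, $t_*\le t\le T$, and $t\le\abs\kk\le t+k$. Then
  \begin{equation}\label{eq:exp}
    \abs{G_\kk(x,y)-G(t,x,y)}\le C\frac\eps t\,t^{-d/2}e^{-\abs{x-y}/\sqrt t}.
  \end{equation}
  If, in addition, $t\ge t_*R$ with $R=1+\abs{x-y}^2/t$, then
  \begin{equation}\label{eq:gauss}
    \abs{G_\kk(x,y)-G(t,x,y)}\le C\,\frac{\eps R^2}t\,e^{C\eps R^2/t}\;\Gamma(t,x-y).
  \end{equation}
\end{theorem}
\begin{proof}
  We split $\kk=(\kk',\kk'')$ such that $t'=\abs{\kk'}\in[t/3,2t/3]$, and put $t''=t-t'$. Then
  \begin{multline*}
    G_\kk(x,y)-G(t,x,y)=\bigl(G_{\kk'}(\cdot,x)-G(t',\cdot,x),G_{\kk''}(\cdot,y)\bigr)\\
    +\bigl(G(t',\cdot,x),G_{\kk''}(\cdot,y)-G(t'',\cdot,y)\bigr).
  \end{multline*}
  We multiply by $e^{\beta\cdot(x-y)}=e^{-\beta\cdot(x'-x)}e^{\beta\cdot(x'-y)}$, where $x'$ is the
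  variable of integration, and apply the Cauchy--Schwarz inequality. For $\kappa^2t_*\le1$,
  Theorem~\ref{thm:weighted} and~\eqref{eq:davies} give
  \[
    \abs{G_\kk(x,y)-G(t,x,y)}\le C\theta_\beta(t)e^{C\theta_\beta(t)}\,t^{-d/2}
    e^{\kappa^2t-\beta\cdot(x-y)}.
  \]
  For~\eqref{eq:exp}, take $\beta$ in the direction of $x-y$ with $\kappa=t^{-1/2}$.
  For~\eqref{eq:gauss}, take $\beta=(x-y)/(2t)$, so that $1+\kappa^2t\le R$.
\end{proof}

We apply these results to the adjoint states. From now on, $\eps$ is sufficiently small, and
constants may also depend on the data of~\eqref{eq:P}. For given $i\in I$, we abbreviate $s=t_i-t$,
$r=\abs{x-x_i}$, and $R=1+r^2/s$, and we set
\[
  e_i=z_{\sigma,i}-z_i,\qquad D_i=\min\Bigl(1,\frac{\abs{e_i}}{1+z_i}\Bigr),\qquad
  \eta(s)=\frac\eps s+\frac{h_c}{\sqrt s}.
\]
Although $e_i\notin L^2(\Om_T)$, the truncated relative error $D_i$ will turn out to be of order
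\begin{equation}\label{eq:delta}
  \delta=\begin{cases}\eps+h_c&\text{for }d=3,\\\eps\abs{\ln\eps}^6+h_c&\text{for }d=2\end{cases}
\end{equation}
in that space.

\begin{lemma}\label{lem:adj}
  Let $\Om_1\Subset\Om$ be open with $x_i\in\Om_1$, and let $\rho>0$ be fixed.
  \begin{enumerate}[(i)]
  \item For $s\ge t_*$ and $x\in\Om_1$, we have
    $\abs{e_i}\le C\eta(s)s^{-d/2}e^{-r/\sqrt s}+Ch_c$ and $D_i\le C\eta(s)R^2$.
  \item The $L^2$ norm of $e_i$ on $\{s\ge t_*,\ r\ge\rho\}$ is at most $C\delta$.
  \item The integral of $e^{r/(4\sqrt{t_*})}(z_i+\abs{z_{\sigma,i}})$ over $\{0<s<t_*\}$ is at most
    $C\eps$.
  \item $\abs{\langle e_i,1\rangle}\le C\eps$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We choose $\Om_0$ with $\Om_1\Subset\Om_0\Subset\Om$ and $y=x_i$. We write
  $e_i=\Pi(G_\kk-G)+(\Pi G-G)$, where $s\le\abs\kk\le s+k$. The second term is absent if $h_c=0$.

  (i) Note that $h\le\sqrt s$ and that $\abs{\nabla G}\le\sqrt{R/s}\,\Gamma+C$ on $\Om_0$. Together
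  with~\eqref{eq:exp}, this proves the first bound. If $s<9t_*R^2$, the second bound follows from
  $D_i\le1$. Otherwise, $R$ increases at most by the factor $3$ on the cell containing $x$. On this
  cell, $\Gamma$ increases at most by a bounded factor, because $rh/s\le h\sqrt{R/s}\le1$. Hence,
  \eqref{eq:gauss} applies on the whole cell with a bounded exponential factor. With the gradient
  bound, we get $\abs{e_i}\le C\eta(s)R^2(1+\Gamma)$. By~\eqref{eq:G}, $1+\Gamma\le C(1+z_i)$.

  (ii) For $\kappa>0$, the function $e^{\kappa r/2}$ is bounded by the sum of the $2d$ weights
  $e^{\beta\cdot(x-y)}$ for which $\beta$ has length $\kappa$ and lies on a coordinate axis. Thus,
  Theorem~\ref{thm:weighted} with $\kappa=s^{-1/2}$ gives
  \[
    \norm{G_\kk-G}_{L^2(\Om\setminus B_{\rho/2})}\le C\eps s^{-1-d/4}e^{-\rho/(4\sqrt s)}\le C\eps.
  \]
  By Caccioppoli's inequality, $\nabla G$ is square integrable on
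  $(0,T)\times(\Om\setminus B_{\rho/2})$. So the term $\Pi G-G$ contributes at most $Ch_c$.

  (iii) We use the same $2d$ weights with $\kappa=t_*^{-1/2}$. By Lemma~\ref{lem:block}(ii) with
  $\tau=t_*$ and by~\eqref{eq:davies},
  $\norm{e^{\kappa r/2}(z_i+\abs{z_{\sigma,i}})}_{L^2(\Om)}\le Cs^{-d/4}$. By the Cauchy--Schwarz
  inequality, the integral over $\Om$ in the assertion is at most $C(t_*/s)^{d/4}$. It remains to
  integrate over $0<s<t_*$.

  (iv) Let $v=A^{-1}1$, $v_h=A_h^{-1}P_h1$, $T_n=t_i$, and $\kk=(k_1,\dots,k_n)$. We sum the
  identity $k_mA_hE_{(k_m,\dots,k_n)}=E_{(k_{m+1},\dots,k_n)}-E_{(k_m,\dots,k_n)}$ over $m$, where
  the empty sequence corresponds to $P_h$. Since $\Pi$ preserves integrals, this and its continuous
  analogue give
  \[
    \langle z_{\sigma,i},1\rangle=v_h(x_i)-(G_\kk(\cdot,x_i),v_h),\qquad
    \langle z_i,1\rangle=v(x_i)-(G(t_i,\cdot,x_i),v).
  \]
  We have $\norm{v-v_h}_{L^2(\Om)}\le Ch^2$. As $v$ is smooth in the interior,
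  Proposition~\ref{prop:SW} yields $\abs{(v-v_h)(x_i)}\le Ch^2\lh$. Theorem~\ref{thm:weighted} with
  $\beta=0$ and $t=t_i$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:D}
  We have $\norm{D_i}_{L^2(\Om_T)}\le C\delta$ and
  $\norm{e_i}_{L^1(\Om_T)}\le C(\delta+\eps\abs{\ln\eps})$. Moreover, for $\Om_1$ as in
  Lemma~\ref{lem:adj},
  \begin{equation}\label{eq:bad}
    \int_{\{s\ge t_*,\ x\in\Om_1\}}\abs{e_i}\bigl(\mathbf 1_{\{D_i\ge1/2\}}+r+s\bigr)\,dx\,dt
    \le C\delta.
  \end{equation}
\end{lemma}
\begin{proof}
  We first consider $0<s<t_*$. The set where $r\le\sqrt\eps\abs{\ln\eps}^2$ has measure at most
  $C\eps^{1+d/2}\abs{\ln\eps}^{2d}\le C\delta^2$. On its complement, we use $D_i^2\le\abs{e_i}$.
  By Lemma~\ref{lem:adj}(iii), the integral there is at most
  $C\eps e^{-c\abs{\ln\eps}^2}\le C\eps^2$. The region $s\ge t_*$, $x\notin\Om_1$ is covered by
  Lemma~\ref{lem:adj}(ii).

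  Let $s\ge t_*$, $x\in\Om_1$, and $\ell=1+\abs{\ln s}$. Lemma~\ref{lem:adj}(i) gives
  \[
    D_i\le C\eta(s)\ell^4\ \text{ if }r\le d\ell\sqrt s,\qquad
    D_i\le C\eta(s)e^{-r/(2\sqrt s)}+Ch_c\ \text{ otherwise}.
  \]
  The integral of $D_i^2$ over this region is therefore at most
  \[
    Ch_c^2+C\int_{t_*}^T\bigl(\eps^2s^{d/2-2}+h_c^2s^{d/2-1}\bigr)\ell^{8+d}\,ds.
  \]
  For $d=3$, both powers of $s$ are integrable at zero. For $d=2$, the first one contributes
  $C\eps^2\abs{\ln\eps}^{11}$. This proves the first assertion.

  By Lemma~\ref{lem:adj}(i)--(iii), $\norm{e_i}_{L^1(\Om_T)}\le C\delta+C\int_{t_*}^T\eta\,ds$, which
  gives the second assertion. Finally, $\mathbf 1_{\{D_i\ge1/2\}}\le C\eta(s)R^2$. Hence, the
  left-hand side of~\eqref{eq:bad} is at most
  \[
    Ch_c+C\int_{t_*}^T\bigl(\eta(s)^2+\eta(s)\sqrt s\bigr)\,ds
    \le C\bigl(\eps+h_c+h_c^2\abs{\ln\eps}\bigr),
  \]
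  and $\abs{\ln\eps}\le2\lh$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Error Analysis for the Tracking Problem}\label{sec:error}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first compare the two projection formulas for the same vector $\lambda$. As in~\cite{BMV}, we use
that both controls take the same bound where the adjoint states are large. Here, this is only known
where all $D_i<\frac12$. Lemma~\ref{lem:D} controls the exceptional set.

\begin{lemma}\label{lem:cons}
  For every $\lambda\in\R^N$, there is a constant $C$ such that, for small $\eps$ and all $i\in I$,
  \[
    \norm{q_\sigma(\lambda)-q(\lambda)}_{L^2(\Om_T)}\le C\delta,\qquad
    \abs{\langle z_{\sigma,i},q_\sigma(\lambda)\rangle-\langle z_i,q(\lambda)\rangle}\le C\delta.
  \]
\end{lemma}
\begin{proof}
  We write $q=q(\lambda)$ and $\tilde q=q_\sigma(\lambda)$. We fix $0<\rho<\min_it_i$ such that
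  $B_\rho(x_i)\Subset\Om$ for all $i$ and all nonzero distances $\abs{x_i-x_j}$ and $\abs{t_i-t_j}$
  exceed $2\rho$. Let
  \[
    \Om_1=\bigcup_{i\in I}B_\rho(x_i),\qquad U_i=(t_i-\rho,t_i)\times B_\rho(x_i).
  \]
  The sets $U_i$ are disjoint, and there is $W_0$ with $z_i\le W_0$ outside $U_i$ for all $i$. Put
  $c_i=a$ if $\lambda_i>0$ and $c_i=b$ if $\lambda_i<0$. There is $W\ge W_0$, independent of
  $\sigma$, such that at every point
  \begin{equation}\label{eq:sat}
    \lambda_i\ne0,\quad z_i>W,\quad\max_jD_j<\tfrac12\qquad\Longrightarrow\qquad q=\tilde q=c_i.
  \end{equation}
  Indeed, under these conditions $z_{\sigma,i}>(W-1)/2$, while $z_j$ and $\abs{z_{\sigma,j}}$ are at
  most $2W_0+1$ for $j\ne i$. Next, we claim that
  \begin{equation}\label{eq:pt}
    \abs{\tilde q-q}\le C\sum_{j\in I}D_j\qquad\text{a.e.\ in }\Om_T.
  \end{equation}
  If some $D_j\ge\frac12$, this follows from $\abs{\tilde q-q}\le b-a$. Otherwise, either
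  \eqref{eq:sat} applies, or $\abs{e_j}\le(1+W)D_j$ for all $j$ with $\lambda_j\ne0$. In the latter
  case, we use the Lipschitz continuity of $\Pab$. By Lemma~\ref{lem:D}, \eqref{eq:pt} proves the
  first assertion.

  For the second assertion, we fix $i$. If $\lambda_i=0$, then $q$ is Lipschitz continuous on
  $\bar U_i$, and we put $c_i=q(t_i,x_i)$. In all cases,
  \[
    \langle z_{\sigma,i},\tilde q\rangle-\langle z_i,q\rangle=c_i\langle e_i,1\rangle+\int_{\Om_T}g,
    \qquad g=z_{\sigma,i}(\tilde q-c_i)-z_i(q-c_i).
  \]
  By Lemma~\ref{lem:adj}(iv), it suffices to show $\norm g_{L^1(\Om_T)}\le C\delta$. We have $g=0$
  for $s<0$ and
  \begin{equation}\label{eq:g}
    \abs g\le(b-a)\abs{e_i}+z_i\abs{\tilde q-q}.
  \end{equation}
  The region $0<s<t_*$ contributes at most $C\eps$ by Lemma~\ref{lem:adj}(iii). On
  $\{s\ge t_*\}\setminus U_i$, we have $z_i\le W_0$, and the $L^1$ norm of $e_i$ is at most $C\delta$
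  by Lemma~\ref{lem:adj}(i) and~(ii). By the first assertion, this region contributes at most
  $C\delta$.

  It remains to treat $U_i'=U_i\cap\{s\ge t_*\}$. On this set,
  \begin{equation}\label{eq:other}
    \abs{e_j}\le C\delta<\tfrac12\qquad\text{for }j\ne i.
  \end{equation}
  Indeed, $e_j=0$ if $t_j<t_i$. Otherwise, $t_j-t\ge t_*$, and $t_j-t\ge\rho$ or
  $\abs{x-x_j}\ge\rho$, so that Lemma~\ref{lem:adj}(i) gives~\eqref{eq:other}. We distinguish two
  cases.
  \begin{description}
  \item[\boldmath$\lambda_i\ne0$:] Where $D_i\ge\frac12$, we have $z_i\le2\abs{e_i}$ and hence
    $\abs g\le C\abs{e_i}$. Where $D_i<\frac12$ and $z_i>W$, we have $g=0$ by~\eqref{eq:sat}
    and~\eqref{eq:other}. Elsewhere, $\abs g\le C\sum_jD_j$ by~\eqref{eq:g} and~\eqref{eq:pt}.
  \item[\boldmath$\lambda_i=0$:] By~\eqref{eq:other}, $\abs{\tilde q-q}\le C\delta$ on $U_i'$. From
    $g=z_{\sigma,i}(\tilde q-q)+e_i(q-c_i)$, we obtain
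    $\abs g\le C\delta(z_i+\abs{e_i})+C\abs{e_i}(r+s)$.
  \end{description}
  In both cases, Lemma~\ref{lem:D} gives $\norm g_{L^1(U_i')}\le C\delta$.
\end{proof}

\begin{theorem}\label{thm:main}
  Let $\bar q$ solve~\eqref{eq:P}, and let $\bar q_\sigma$ solve the discrete problem of
  Section~\ref{sec:disc}. There are constants $C$ and $\eps_0>0$, depending only on the data and the
  regularity constants of the spatial meshes, such that for $\eps\le\eps_0$
  \[
    \norm{\bar q-\bar q_\sigma}_{L^2(\Om_T)}+\abs{\bar\lambda-\bar\lambda_\sigma}\le C\delta
  \]
  with $\delta$ from~\eqref{eq:delta}. In particular, for $d=3$,
  \[
    \norm{\bar q-\bar q_\sigma}_{L^2(\Om_T)}\le
    \begin{cases}C(h^2\lh+k)&\text{for the variational discretization},\\
    C(h+k)&\text{for cellwise constant controls}.\end{cases}
  \]
\end{theorem}
\begin{proof}
  Let $\tilde q=q_\sigma(\bar\lambda)$. We define $\bar p,\bar p_\sigma,\tilde p\in\R^N$ by
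  \[
    \bar p_i=\langle z_i,\bar q\rangle,\qquad
    \bar p_{\sigma,i}=\langle z_{\sigma,i},\bar q_\sigma\rangle,\qquad
    \tilde p_i=\langle z_{\sigma,i},\tilde q\rangle.
  \]
  The inequality $(\Pab v-\Pab v')^2\le(\Pab v-\Pab v')(v-v')$ and Lemma~\ref{lem:cons} give
  \begin{equation}\label{eq:mono}
    \alpha\norm{\tilde q-\bar q_\sigma}_{L^2(\Om_T)}^2
    \le(\bar\lambda_\sigma-\bar\lambda)\cdot(\tilde p-\bar p_\sigma)
    \le C\delta\abs{\bar\lambda_\sigma-\bar\lambda}
    -(\bar\lambda_\sigma-\bar\lambda)\cdot(\bar p_\sigma-\bar p).
  \end{equation}
  By Propositions~\ref{prop:cont} and~\ref{prop:disc},
  $\bar p_\sigma-\bar p=\bar\lambda_\sigma-\bar\lambda$. Hence, both
  $\abs{\bar\lambda_\sigma-\bar\lambda}$ and $\norm{\tilde q-\bar q_\sigma}_{L^2(\Om_T)}$ are at most
  $C\delta$. Lemma~\ref{lem:cons} bounds the remaining term $\norm{\tilde q-\bar q}_{L^2(\Om_T)}$.
\end{proof}

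%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Error Analysis for State Constraints at the Observation Points}\label{sec:state}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\Phi\colon\R^N\to\R\cup\{+\infty\}$ be convex and lower semicontinuous. With
$Zq=(\langle z_i,q\rangle)_{i\in I}$, we consider the problem
\begin{equation}\label{eq:PPhi}
  \text{Minimize }\;\Phi(Zq)+\frac\alpha2\norm q_{L^2(\Om_T)}^2\;\text{ subject to }q\in\Qad.
\end{equation}
Its discretization uses $Z_\sigma q=(\langle z_{\sigma,i},q\rangle)_{i\in I}$ and $\Qsad$.
Constraints such as $u(t_i,x_i)\le\xi_i$ or $u(t_i,x_i)=\xi_i$ are imposed through the value
$+\infty$.

\begin{assumption}\label{ass}
  We have $a<0<b$, and $\Phi(p_0)<\infty$ for some interior point $p_0$ of $Z(\Qad)$.
\end{assumption}

The $z_i$ are linearly independent. So the second condition holds if some feasible control has a
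positive distance from both control bounds.

\begin{theorem}\label{thm:state}
  Let Assumption~\ref{ass} hold. Then, for sufficiently small $\eps$, problem~\eqref{eq:PPhi} and its
  discretization have unique solutions $\bar q$ and $\bar q_\sigma$, and
  $\norm{\bar q-\bar q_\sigma}_{L^2(\Om_T)}\le C\delta$ with $C$ independent of $\sigma$.
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:D}, $z_{\sigma,i}\to z_i$ in $L^1(\Om_T)$. The compact convex sets
  $Z_\sigma(\Qsad)=Z_\sigma(\Qad)$ thus converge to $Z(\Qad)$ in the Hausdorff distance. For small
  $\eps$, they contain a fixed ball $\mathcal B$ centered at $p_0$. So both problems are feasible,
  and unique solvability follows as in Proposition~\ref{prop:cont}.

  Let $V(p)=\min\{\frac\alpha2\norm q_{L^2(\Om_T)}^2\mid q\in\Qad,\ Zq=p\}$. This function is convex
  and bounded on its domain $Z(\Qad)$, and $\bar p=Z\bar q$ minimizes $\Phi+V$. The sum rule for
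  subdifferentials provides $\bar\lambda\in\partial\Phi(\bar p)$ with
  $-\bar\lambda\in\partial V(\bar p)$. The second inclusion says that $\bar q$ minimizes
  $\frac\alpha2\norm q_{L^2(\Om_T)}^2+\bar\lambda\cdot Zq$ over $\Qad$, that is,
  $\bar q=q(\bar\lambda)$. In the same way, we obtain $V_\sigma$, $\bar p_\sigma$, and
  $\bar\lambda_\sigma$ with $\bar q_\sigma=q_\sigma(\bar\lambda_\sigma)$. Adding the two discrete
  subgradient inequalities gives
  \[
    \bar\lambda_\sigma\cdot(p_0-p)\le\Phi(p_0)-\Phi(\bar p_\sigma)+V_\sigma(p)-V_\sigma(\bar p_\sigma)
    \le C\qquad\forall p\in\mathcal B,
  \]
  since $\Phi$ is bounded below on bounded sets. Thus, $\bar\lambda_\sigma$ is bounded independently
  of $\sigma$. Let $\tilde q=q_\sigma(\bar\lambda)$. Inequality~\eqref{eq:mono} remains valid, and the
  monotonicity of $\partial\Phi$ gives
  \begin{equation}\label{eq:mono2}
    \alpha\norm{\tilde q-\bar q_\sigma}_{L^2(\Om_T)}^2\le C\delta\abs{\bar\lambda_\sigma-\bar\lambda}.
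  \end{equation}

  The $z_i$ tend to zero at $\partial\Om$, uniformly in time, and the multipliers are bounded. Hence,
  there is a fixed ball $B\Subset\Om$ with
  \[
    \frac1\alpha\sum_{i\in I}\bigl(\abs{\bar\lambda_i}+\abs{\bar\lambda_{\sigma,i}}\bigr)z_i
    \le\frac12\min(-a,b)\qquad\text{on }(0,T)\times B.
  \]
  In each open interval between consecutive elements of $\{0,t_1,\dots,t_N\}$, we choose a compact
  interval of positive length. Let $J$ be their union. By Lemma~\ref{lem:adj}(i),
  $z_{\sigma,i}\to z_i$ uniformly on $J\times B$. For small $\eps$, both projections are therefore
  inactive on this set, and
  $\tilde q-\bar q_\sigma=\alpha^{-1}\sum_i(\bar\lambda_{\sigma,i}-\bar\lambda_i)z_{\sigma,i}$ there.

  The $z_i$ are linearly independent on $J\times B$. To see this, let a linear combination vanish
  there. On the last interval of $J$, only the terms with maximal $t_i$ are present. By analyticity,
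  their sum vanishes for all $t<\max_it_i$ and $x\in\Om$. Letting $t\to\max_it_i$ shows that their
  coefficients are zero. We then repeat the argument on the preceding intervals.

  It follows that
  $\abs{\bar\lambda_\sigma-\bar\lambda}\le C\norm{\tilde q-\bar q_\sigma}_{L^2(J\times B)}$ for small
  $\eps$. Now \eqref{eq:mono2} and Lemma~\ref{lem:cons} give the assertion.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds}\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A single measurement shows that the powers of $h$ and $k$ in Theorem~\ref{thm:main} are optimal, and
that some loss for $d=2$ is unavoidable.

\begin{prop}\label{prop:lower}
  Consider~\eqref{eq:P} with $N=1$, $t_1=T$, $\xi_1\ne0$, and $a<0<b$, and use uniform time steps.
  Then there is $c>0$ with $\norm{\bar q-\bar q_\sigma}_{L^2(\Om_T)}\ge c(h^2+h_c+k)$ for small
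  $\eps$. If $d=2$, then $k^{-1}\norm{\bar q-\bar q_\sigma}_{L^2(\Om_T)}\to\infty$ as $\eps\to0$.
\end{prop}
\begin{proof}
  If $\bar\lambda_1=0$, then $\bar q=0$ and hence $\xi_1=0$. So $\mu=-\bar\lambda_1/\alpha\ne0$. The
  open set $O=\{a<\mu z_1<b\}\subset\Om_T$ is nonempty, and $\bar q=\mu z_1$ is smooth there. The
  control $\bar q_\sigma$ is piecewise constant in time. Taylor's formula on compact subsets of $O$
  therefore gives
  \begin{equation}\label{eq:low}
    \liminf_{\eps\to0}k^{-1}\norm{\bar q-\bar q_\sigma}_{L^2(\Om_T)}
    \ge\frac{\abs\mu}{\sqrt{12}}\norm{\partial_tz_1}_{L^2(O)}.
  \end{equation}
  By analyticity, $O$ contains a compact cylinder with nonempty interior on which
  $\partial_tz_1=-\Delta z_1$ and $\nabla z_1$ have no zeros. In particular, the right-hand side
  of~\eqref{eq:low} is positive. By Theorem~\ref{thm:main} and Lemma~\ref{lem:adj}(i), the discrete
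  projection is inactive on this cylinder for small $\eps$. So $\bar q_\sigma(t,\cdot)$ is cellwise
  affine there, or cellwise constant if $h_c=h$. Taylor's formula and quasi-uniformity give the
  lower bound $c(h^2+h_c)$.

  Let $d=2$, and fix $\gamma>0$ with $2\gamma\abs\mu<\min(-a,b)$. For small $s$, the annulus
  $\{x\mid\gamma\le\Gamma(s,x-x_1)\le2\gamma\}$ has area $4\pi s\ln2$. By~\eqref{eq:G}, it lies in
  the section of $O$ at time $T-s$. On this annulus,
  \[
    \partial_s\Gamma=\frac\Gamma s\Bigl(\frac{r^2}{4s}-1\Bigr)\ge\frac\gamma s,
  \]
  while $\partial_s(\Gamma-G)$ is bounded. Since $\int_0s^{-1}\,ds$ diverges, the right-hand side
  of~\eqref{eq:low} is infinite.
\end{proof}

\end{document}
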